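# The Price of Keeping the Partition: GIANT Needs Quadratically Many Samples per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

GIANT is a distributed Newton-type method that averages the directions obtained from $m$ local Hessians. Its guarantee for smooth losses asks each worker to hold about $\mu d\log d$ random samples, where $d$ is the dimension and $\mu$ is the coherence. The proof treats the current iterate as independent of the local samples, but the method keeps those samples for the whole run. We ask how many samples are needed when the partition is kept. For arbitrary smooth convex losses, no number is enough. For losses with unimodal curvature, which include the logistic loss, the answer is $\mu d^2$ up to logarithmic factors. Above this threshold the local guarantee holds along the entire trajectory. Below it, the iterates can record which samples one worker holds and then switch off their curvature. GIANT then fails to converge with high probability, even on a logistic regression problem that it solves when the data are reshuffled.

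## 1 Introduction

When training data are spread over many machines, communication usually costs more than local arithmetic. Distributed second-order methods such as DANE [2], DiSCO [3] and GIANT [1] save rounds by letting local data supply the curvature. The data are shuffled once, and afterwards only vectors cross the network.

The analysis of GIANT by Wang, Roosta-Khorasani, Xu and Mahoney [1] is attractive because its sample requirement involves only the dimension and the coherence. Theorem 2 of [1] gives linear-quadratic convergence for smooth losses once each worker holds $s\gtrsim\mu d\log(md)$ samples. The proof applies matrix concentration to the Hessian at the iterate $w_t$, which is valid when $w_t$ is independent of the samples. However, $w_1$ is already computed from the local Hessians. For quadratic losses this is harmless, because the Hessians are constant. For other losses it raises a question:

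> *Can GIANT steer itself to a point where its own partition is no longer representative? If so, how many samples per worker prevent this?*

We show that it can, and that preventing it costs an extra factor of $d$.

Section 1.1 discusses earlier work and Section 1.2 lists the results. Sections 2 and 3 define the problem and the algorithms. Section 4 states the theorems, and the appendices prove them.

### 1.1 Related Work

Subsampled and sketched Newton methods [4, 5] draw new randomness at every step, so concentration at a fixed point suffices for them. That argument was carried to resident data in [1] and refined through ridge leverage scores in [6].

Analyses that account for a reused sample prove concentration uniformly in $w$. Examples are Erdogdu and Montanari [7], Zhang and Xiao [3], Hendrikx et al. [8], and Even and Massoulié [9]. These are the closest results to ours, and our upper bound follows the same principle. Their conditions involve bounds on the features or the individual losses, and the size of the domain, rather than coherence. They are also only sufficient conditions. A failure of uniform concentration need not hurt an algorithm, which may never visit the bad points. We know of no earlier example in which a Newton-type method finds those points itself.

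Our lower bounds borrow from adaptive data analysis [10]. Recognizing a set from the sum of its nearly orthogonal members is the idea behind tracing attacks [11]. Storing a sample inside an iterate is used in lower bounds for the generalization of gradient descent [12, 13]. Our setting differs in that the gradient is exact and each loss depends on a single linear form. Information can leak only through the inversion of local Hessians. One construction also uses the bias of averaged inverses [14], which is known to depend on leverage [15].

**Table 1.** Samples per worker needed for the local guarantee, up to logarithmic factors.

| Losses | Partition | Sufficient | Can fail with |
|---|---|---|---|
| quadratic | kept | $\mu d$ [1] | |
| smooth convex | redrawn at every step | $\mu d$ [1] | |
| smooth convex | kept | none | any $s$ (Theorem 1) |
| unimodal curvature | kept | $\mu d^2$ (Theorem 2) | $\mu d^2$ (Theorem 3) |
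| logistic | kept | $\mu d^2$ (Theorem 2) | $\mu d^2$ (Theorem 4) |

### 1.2 Contributions

- Theorem 2 of [1] does not hold along the iterates of GIANT. There is a one-dimensional problem with objective $w^2/2$ on which GIANT cycles for every partition.
- For losses with unimodal curvature, $\tilde O(\mu d^2)$ samples per worker restore the guarantee. The contraction factor is $\tilde O(\mu d/s+\mu d^2/n)$.
- This sample size is necessary up to logarithmic factors. We give one example with constant coherence that starts deep inside the region of local convergence, and another that is ordinary logistic regression.
- A variant that moves no data needs only $\tilde O(T\mu d)$ local samples for $T$ iterations, for all smooth convex losses.

## 2 Problem Formulation

We minimize
$$
f(w)=\frac1n\sum_{j=1}^n\ell_j(x_j^Tw)+\frac\gamma2\|w\|^2,\qquad w\in\mathbb R^d, \tag{1}
$$
where each $\ell_j$ is convex with a bounded continuous second derivative. Write $g=\nabla f$ and $H=\nabla^2f$. As in [1], $f$ is strongly convex and $H$ is $L$-Lipschitz. The minimizer is $w^\star$, and $\Delta_t=w_t-w^\star$. Norms are Euclidean or spectral. Let $\kappa(w)$ be the condition number of $H(w)$, and let
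$$\bar\kappa=\sup_w\lambda_{\max}(H(w))\big/\inf_w\lambda_{\min}(H(w)).$$

The $n=ms$ samples are split uniformly at random into parts $J_1,\dots,J_m$ of size $s$, with $m\ge2$. The data and the starting point $w_0$ are fixed before this partition is drawn. The letter $C$ denotes absolute constants.

## 3 Algorithm Description

### 3.1 GIANT with a Kept or a Redrawn Partition

Worker $i$ has the local Hessian
$$H_i(w)=\frac1s\sum_{j\in J_i}\ell_j''(x_j^Tw)\,x_jx_j^T+\gamma I.$$
GIANT is the iteration
$$
w_{t+1}=w_t-P(w_t)\,g(w_t),\qquad P(w)=\frac1m\sum_{i=1}^mH_i(w)^{-1}. \tag{2}
$$
It keeps one partition throughout. For comparison, *reshuffled GIANT* draws an independent partition before each step. This moves almost all the data at every iteration, so it serves only as a benchmark.

### 3.2 Simulated Resampling

The following variant runs for $T$ steps with batch size $b=\lfloor s/T\rfloor$. Worker 1 puts its samples in random order and draws $Tb$ independent uniform indices from $\{1,\dots,n\}$. It replaces the $k$-th distinct index, wherever that index occurs, by its own $k$-th sample. It then cuts the sequence into $T$ batches. Step $t$ is a Newton step with the exact gradient and the Hessian of batch $t$.

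## 4 Theoretical Analysis

**Definition 1 (Coherence).** Let $A(w)$ have rows $a_j^T=\sqrt{\ell_j''(x_j^Tw)}\,x_j^T$. The coherence at $w$ is $\mu(w)=\frac nd\max_j a_j^T(A^TA)^+a_j$. We use $\mu\ge1$ for an upper bound on it.

The guarantee in question is the linear-quadratic estimate
$$
\|\Delta_{t+1}\|\le\alpha\sqrt{\kappa(w_t)}\,\|\Delta_t\|+\frac{L}{\lambda_{\min}(H(w_t))}\|\Delta_t\|^2 \tag{3}
$$
with a small factor $\alpha$. Suppose $\mu(w_t)\le\mu$ and $s\ge C\mu d\log(2dm/\delta)$. Then a step of reshuffled GIANT satisfies (3) with probability at least $1-\delta$, with
$$
\alpha=C\mu d\log(2d/\delta)/s. \tag{4}
$$
This is the analogue for exact partitions of the bound in [1]. It follows from Lemmas 6 and 7 below.

### 4.1 General Smooth Loss

**Theorem 1.** For all $m\ge2$ and $s\ge1$ there is an instance of (1) with $d=1$, $f(w)=w^2/2$ and $\mu(w)\le2$ everywhere, such that GIANT started at $w_0=1$ satisfies
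$$w_{t+1}=-w_t\ne0\qquad\text{for all }t\ge1$$
under every partition. The same holds if each worker draws its $s$ samples with replacement, as in the proofs of [1].

**Remark 1.** Here $L=0$ and $\kappa=1$, so (3) fails for every $\alpha<1$. The curvatures $\ell_j''$ in this example oscillate many times. The losses used in practice do not, and the rest of the paper is about them.

### 4.2 Losses with Unimodal Curvature

**Definition 2.** The losses have *unimodal curvature* if every set $\{z:\ell_j''(z)\ge\theta\}$ is an interval.

The squared, logistic and log-cosh losses qualify, as do the usual smoothings of the Huber and squared hinge losses.

**Theorem 2.** Assume unimodal curvature. Let $E=d\log\big(n\log(e\bar\kappa)\big)+\log(1/\delta)$, and suppose $s\ge C\mu dE$. With probability at least $1-\delta$, estimate (3) holds with
$$
\alpha=C\Big(\frac{\mu d\log(2d)}{s}+\frac{\mu dE}{n}\Big),
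$$
simultaneously for all starting points and all $t$ with $\mu(w_t)\le\mu$.

**Remark 2.** The first term is the reshuffled rate. The second is the cost of keeping the partition, and it involves the total sample size $n$. It is of lower order once $m\ge E$. One might therefore hope that averaging over many workers also removes the condition $s\gtrsim\mu d^2$. The next theorem shows that it does not.

**Theorem 3.** For every large $d$ and $m=d^8$, there is an instance with unimodal curvature and
$$s\ge\frac{d^2}{16\log^2d},$$
and a starting point with $\|\Delta_0\|=1+o(1)$, such that the following hold.

1. $L\le3/d$. On the ball of radius $d/2$ around $w^\star$, we have $\mu(w)\le3$ and $\|H(w)-I\|=O(1/d)$.
2. With probability $1-o(1)$, reshuffled GIANT satisfies $\|\Delta_{t+1}\|\le d^{-1/2}\|\Delta_t\|$ for all $t\le d$.
3. With probability $1-o(1)$, GIANT satisfies $\|\Delta_t\|\ge d^{\log d}$ for all $t\ge\log d$.

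In this instance $\log(n\log\bar\kappa)=O(\log d)$. Theorems 2 and 3 therefore match within a factor $O(\log^3d)$.

**Remark 3.** The threshold has a simple explanation. Incoherence allows one direction to rest on only $s/(\mu d)$ samples per worker. A point of $\mathbb R^d$ can alter the margins of about $d$ chosen samples while barely moving the others. If $s/(\mu d)\ll d$, some point thus removes all of one worker's curvature in that direction. A single nearly singular $H_i$ then ruins the average in (2). The work in the proof is to make GIANT reach such a point from a start that is independent of the partition.

**Remark 4.** The experiments in [1] choose the step size from $\{1,4^{-1},\dots,4^{-9}\}$ by the Armijo rule. In Theorem 3 this rule accepts unit steps up to the bad iterate. There, all ten candidates increase $f$.

### 4.3 Logistic Regression

**Theorem 4.** For every large $d$ and every $10\le m\le d^{10}$, there are an $\ell_2$-regularized logistic regression problem, a starting point and a number $\mu$, with $n,\bar\kappa,\mu\le d^{O(1)}$ and
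$$s\ge\frac{\mu d^2}{\log^4d},$$
such that the following hold with probability $1-o(1)$.

1. The coherence is at most $\mu$ at $w_0$, $w_1$ and $w^\star$. The condition number is at most $2$ at $w_1$ and $w^\star$. For $t=1$ and $\alpha\le1$, the right side of (3) is $O(d)$.
2. Reshuffled GIANT satisfies $\|\Delta_t\|\le2^{1-t}$ for $2\le t\le d$.
3. GIANT satisfies $\|\Delta_t\|\ge d^{25}$ for all $t\ge2$.

The two methods take the same first step. They separate at the first reuse of the partition.

### 4.4 A Remedy without Reshuffling

**Proposition 5.** Consider any instance of (1), and suppose $b\ge C\mu d\log(2dT/\delta)$. With probability at least $1-\delta$, the method of Section 3.2 satisfies (3) at every $t<T$ with $\mu(w_t)\le\mu$, where $\alpha=C\sqrt{\mu d\log(2dT/\delta)/b}$.

Thus keeping the data in place does not by itself force the extra factor of $d$.

## 5 Conclusions and Future Work

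With a kept partition, the worst-case local sample size of GIANT is $\tilde\Theta(\mu d^2)$ for the logistic loss and for unimodal curvature in general. For arbitrary smooth convex losses it is unbounded. The results of [1] for quadratic losses are unaffected.

Our examples are constructed, and they do not contradict the good behavior observed on benchmark data. Theorem 3 uses many workers. Theorem 4 allows few workers, but it has polynomially large coherence and starts far from the optimum. We leave open the threshold for logistic regression with constant coherence and a start inside the local region. We also leave open the effect of unlimited backtracking and of early-stopped local solves.

## A Proof of the Main Results

This appendix proves Theorems 1 and 2 and Proposition 5. It also prepares the two constructions, which are carried out in Appendices B and C.

### A.1 Notation

Define the relative errors
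$$\Gamma_i(w)=H(w)^{-1/2}\big(H_i(w)-H(w)\big)H(w)^{-1/2}.$$
They satisfy $\sum_i\Gamma_i=0$. Put $\nu=s/(\mu d)$ and $\varphi(x)=x^2/(1+x)$. On $[0,\infty)$ the function $\varphi$ is convex and increasing, and $\varphi(2x)\le4\varphi(x)$.

We use the matrix Bernstein inequality [16]. If $X_k$ are independent centered symmetric $d\times d$ matrices with $\|X_k\|\le R$ and $\|\sum_k\mathbb EX_k^2\|\le V$, then
$$\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).$$

### A.2 Analysis of Random Partitions

**Lemma 6.** Let $\mathcal W$ be a finite set of points with coherence at most $\mu$, independent of the partition.

(a) For every $w\in\mathcal W$ and every set $\mathcal I$ of workers,
$$\mathbb E\exp\Big(\frac\nu{16}\sum_{i\in\mathcal I}\varphi(\|\Gamma_i(w)\|)\Big)\le(3d)^{|\mathcal I|}.$$

(b) If $\nu\ge C\log(2dm|\mathcal W|/\delta)$, then with probability at least $1-\delta$ all $w\in\mathcal W$ satisfy
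$$\max_i\|\Gamma_i\|\le\frac14,\qquad\frac1m\sum_i\|\Gamma_i\|^2\le\frac C\nu\Big(\log(2d)+\frac{\log(|\mathcal W|/\delta)}m\Big).$$

*Proof.* Let $Y_j=H^{-1/2}a_ja_j^TH^{-1/2}$, with mean $\bar Y\preceq I$. The coherence bound gives $\|Y_j\|\le\mu d$. Let $I_1,\dots,I_n$ be independent uniform indices, grouped into $m$ blocks of $s$. Let $\Gamma_i'$ be the average of $Y_{I_k}-\bar Y$ over block $i$. Bernstein's inequality with $R=V=1/\nu$ gives
$$
\mathbb P(\|\Gamma_i'\|\ge x)\le2d\,e^{-\nu\varphi(x)/2}. \tag{5}
$$
Integrating, $\mathbb E\exp\big(\nu\varphi(\|\Gamma'_i\|)/4\big)\le3d$.

We pass to partitions by a variant of Hoeffding's comparison argument [17]. For each value that occurs among the $I_k$, choose one of its positions $k$ uniformly and set $\pi(k)=I_k$. Match the remaining positions uniformly with the missing values.

This construction is invariant under relabeling positions and under relabeling values. Hence $\pi$ is a uniform permutation, and its blocks form a uniform partition. Given $\pi$, the index $I_k$ equals $\pi(k)$ with probability $1-(1-1/n)^n$, and otherwise it is uniform on the other values. Therefore
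$$\mathbb E[\Gamma_i'\mid\pi]=\big(1-(1-1/n)^{n-1}\big)\Gamma_i,$$
and the scalar factor is at least $1/2$. It follows that $\varphi(\|\Gamma_i\|)\le4\,\mathbb E[\varphi(\|\Gamma_i'\|)\mid\pi]$. Jensen's inequality and the independence of the $\Gamma_i'$ prove (a).

For (b), apply Markov's inequality to (a) for each single worker and for the set of all workers. Then take a union bound over $\mathcal W$. ∎

### A.3 Analysis of the Approximate Newton Step

**Lemma 7.** If $\|\Gamma_i(w_t)\|\le1/2$ for all $i$, then (3) holds with $\alpha=\frac2m\sum_i\|\Gamma_i(w_t)\|^2$.

*Proof.* We have $(I+\Gamma)^{-1}=I-\Gamma+\Gamma^2(I+\Gamma)^{-1}$ and $\sum_i\Gamma_i=0$. Thus $\|H^{1/2}PH^{1/2}-I\|\le\alpha\le1$. Write
$$
\Delta_{t+1}=(I-PH)\Delta_t+P(H\Delta_t-g). \tag{6}
$$
Here $\|I-PH\|\le\alpha\sqrt\kappa$, $\|P\|\le(1+\alpha)/\lambda_{\min}(H)$, and $\|H\Delta_t-g\|\le\frac L2\|\Delta_t\|^2$. ∎

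### A.4 Completing the Proofs

**Proof of Theorem 1.** Take $x_j=1$ and $\gamma=0$. Describe an allocation $\pi$ by the multiset of count vectors $Y_1,\dots,Y_m\in\mathbb Z_{\ge0}^n$, each with sum $s$. This covers both sampling models. On the convex set $\mathcal B=\{b\in(0,2)^n:\sum_jb_j=n\}$ define
$$R_\pi(b)=1-\frac1m\sum_i\frac s{Y_i\cdot b}.$$
If $f=w^2/2$ and the curvatures at $w$ are $b$, then GIANT maps $w$ to $R_\pi(b)w$.

Regard $R_\pi$ as a rational function on the hyperplane $\sum_jb_j=n$. Each $Y_i\cdot b$ is nonconstant there because $s<n$. Distinct count vectors give distinct poles, and all poles have coefficients of the same sign. Hence none of $R_\pi$, $R_\pi\pm1$ and $R_\pi\pm R_{\pi'}$ with $\pi\neq\pi'$ vanishes identically. So there is $b^0\in\mathcal B$ for which the numbers $|R_\pi(b^0)|$ are distinct and differ from $0$ and $1$.

Fix $\pi$. Let $b$ equal $\theta\in(0,1]$ on the samples of one worker, and a constant elsewhere, with sum $n$. That worker has at most $n/2$ samples, so $b\in\mathcal B$. We have $R_\pi(b)=0$ at $\theta=1$, and $R_\pi(b)\to-\infty$ as $\theta\to0$. Hence $R_\pi(b^\pi)=-1$ for some $b^\pi\in\mathcal B$.

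Choose a smooth map $b:\mathbb R\to\mathcal B$ with $b(1)=b^0$ and $b(\pm R_\pi(b^0))=b^\pi$ for every $\pi$. Set $\ell_j''=b_j$ and $\ell_j(0)=\ell_j'(0)=0$. Then $f=w^2/2$ and $\mu(w)=\max_jb_j(w)\le2$. Under $\pi$ we get $w_1=R_\pi(b^0)$, and every later step changes the sign. ∎

**Proof of Theorem 2.** Let $\lambda=\inf_w\lambda_{\min}(H(w))$ and $\omega_j(w)=\ell_j''(x_j^Tw)\|x_j\|^2$. Then $0\le\omega_j\le n\bar\kappa\lambda$. Consider the thresholds $\frac\lambda n(1+\frac1n)^k$, $k\ge0$, in this range. There are $O(n\log(n\bar\kappa))$ of them.

By unimodality, whether $\omega_j(w)$ reaches a given threshold is decided by the position of $w$ relative to at most two hyperplanes. An arrangement of $M$ hyperplanes in $\mathbb R^d$ has at most $(2M+1)^d$ faces. Choose a point of coherence at most $\mu$ from every face that contains one. The resulting set $\mathcal W$ is independent of the partition, and
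$$\log|\mathcal W|\le Cd\log\big(n\log(e\bar\kappa)\big).$$
Apply Lemma 6(b) to $\mathcal W$.

Now let $\mu(w)\le\mu$, and let $w'\in\mathcal W$ lie in the same face. Then $|\omega_j(w)-\omega_j(w')|\le(\omega_j(w')+\lambda)/n$ for all $j$. Therefore
$$\pm\big(H_i(w)-H_i(w')\big)\preceq\tfrac1n\big(H_i(w')+\lambda I\big)\preceq\tfrac3nH(w'),$$
and in the same way $\pm(H(w)-H(w'))\preceq\frac2nH(w')$. It follows that
$$\|\Gamma_i(w)\|\le\frac{\|\Gamma_i(w')\|+5/n}{1-2/n}\le\frac12.$$
Lemma 7 completes the proof. ∎

**Proof of Proposition 5.** Take a sequence of independent uniform indices and condition on its pattern of repetitions. Its distinct values then form a uniform ordered tuple. The ordered samples of worker 1 also form such a tuple. So the simulated sequence is exactly independent and uniform on the whole data set.

The gradient does not depend on the partition, so batch $t$ is independent of $w_t$. Apply (5) with $\nu=b/(\mu d)$, conditionally on $w_t$, and take a union bound over $t$. Finally use $\|(I+\Gamma)^{-1}-I\|\le2\|\Gamma\|$ for $\|\Gamma\|\le1/2$, and (6). ∎

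### A.5 Tagged Samples

Both constructions use coordinates $w=(c,a,u)\in\mathbb R\times\mathbb R\times\mathbb R^{d'}$, where $d'=d-2$. The basis vectors are $e_c,e_a,e_1,\dots,e_{d'}$. Both use an integer $r=o(d)$ with $r\ge\sqrt d$, and $N=mr$. We normalize the objective as
$$F(w)=\frac1N\sum_j\ell_j(x_j^Tw)+\frac\gamma2\|w\|^2,$$
so the local Hessians carry the factor $1/r$. From now on $g$ and $H$ refer to $F$.

Let $\phi_1,\dots,\phi_K$ be independent uniform points of $\{\pm1/\sqrt{d'}\}^{d'}$, placed in the $u$-coordinates. We call them *tags*. Put
$$q_k=e_a+\phi_k,\qquad z_k(w)=q_k^Tw.$$
"With high probability" means with probability $1-o(1)$ over the tags and the partitions. By Fubini's theorem we may fix the tags at the end. Error terms for vectors and matrices are bounds in norm.

**Lemma 8.** Suppose $m,K\le d^{O(1)}$. The following hold with high probability.

(a) Given polynomially many classes of samples, every worker receives $M(1+O(\log d/\sqrt M))$ samples from each class of size $mM\ge N/2$.

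(b) For sets $S_1,\dots,S_m$ of $O(r)$ tags determined by the partition, $\|\sum_{k\in S_i}\phi_k\phi_k^T\|\le2$. In particular, combinations of the tags in $S_i$ with bounded coefficients have norm $O(\sqrt r)$.

(c) Let the partition determine numbers $n_k\in\{0,1,2\}$ with sum $O(r)$ and a diagonal matrix $B$ with $\|B\|\le2$. Then for every $k$,
$$\phi_k^TB\sum_ln_l\phi_l=n_k\frac{\operatorname{tr}B}{d'}+O\Big(\sqrt{\tfrac{r\log d}{d}}\Big).$$

(d) For every set $U$ of at least $r/4$ tags and all $\theta_k\in[-2,2]$ with mean $\bar\theta$ over $U$,
$$\frac1{|U|}\sum_{U}\theta_kq_k=\bar\theta e_a+o(1),\qquad\frac1{|U|}\sum_{U}\theta_kq_kq_k^T=\bar\theta e_ae_a^T+o(1).$$

*Proof.* Part (a) is the Chernoff bound, which also holds without replacement [17].

For (b), a $d'\times k$ matrix of independent signs has norm at most $\sqrt{d'}+C\sqrt k+x$, except with probability $2e^{-x^2/C}$ [18, Theorem 5.39].

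For (c), condition on $\phi_k$. The terms with $l\ne k$ form a sum of $O(rd)$ independent centered variables of size $O(1/d)$. Apply Hoeffding's inequality and a union bound.

For (d), Hoeffding's inequality gives $|\phi_k^T\phi_l|=O(\sqrt{\log d/d})$ for all $k\ne l$. The Gram matrix of the tags in $U$ therefore has norm $o(|U|)$, which implies both estimates. ∎

## B Proof of Theorem 3 (Failure inside the Local Region)

### B.1 The Instance

Let $T$ be the largest even integer for which $r=4^{T-1}/8$ is at most $d/\log^2d$. Set $K=8N$ and $\gamma=\exp(-\log^3d)$.

Let $\psi$ interpolate linearly between the points $(-\gamma,0),(\gamma,1),(d,1),(2d,0)$ and vanish elsewhere. Then $\psi(z)+\psi(-z)$ equals $1$ on $[-d,d]$ and is $1/d$-Lipschitz. Let $h$ vanish on $(-\infty,1/2]$ and satisfy $h''(z)=(1-2|z-1|)_+$. The samples are:

- $N$ copies of each of $e_c,e_1,\dots,e_{d'}$, with loss $z^2/2$;
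- the vectors $q_k$ and $-q_k$ for $k\le K$, with a common loss whose second derivative is $\psi/8$;
- one *marker* $e_c-e_a$, with loss $h$;
- $N-1$ zero vectors.

Thus $s=(d'+18)r\ge d^2/(16\log^2d)$. Multiplying every loss by $n/N$ puts $F$ in the form (1). We have $w^\star=0$, $L\le3/d$ and $\bar\kappa=O(1/\gamma)$.

Write $v=(a,u)$. For $\|w\|\le d/2$, up to a constant,
$$F=\frac{1+\gamma}2c^2+\frac12v^TGv+\frac{h(c-a)}N,\qquad G=\operatorname{diag}(0,I)+\frac1K\sum_kq_kq_k^T+\gamma I.$$
The mean of $G$ over the tags is $\bar G=\operatorname{diag}(1,(1+1/d')I)+\gamma I$, and $\mathbb E\|G-\bar G\|_F^2\le4/K$. So with high probability $\|G-\bar G\|\le d^{-3}$. In particular, the mean tag $\bar\phi$ has norm at most $d^{-3}$.

On this ball $H=I+O(1/d)$ and every leverage score is at most $(2+o(1))/N$. This proves statement 1. Statement 2 follows by induction from (3) and (4) with $\delta=d^{-2}$.

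Let $w_0$ be the point with $g(w_0)=e_c$. Since $h'(1)=1/4$, it satisfies
$$c_0=1+o(1),\qquad v_0=\frac{1/4+o(1)}N\big(e_a+O(d^{-3})\big).$$

### B.2 The Averaged Inverse

Suppose the marker has zero curvature at $w$. If all $z_k>\gamma$, only the samples $+q_k$ among the tagged ones have curvature. If all $z_k<-\gamma$, only the samples $-q_k$ do. Let $G_i^+$ and $G_i^-$ be the $v$-blocks of $H_i$ in these two cases. Put $\eta=\log d/\sqrt r$.

**Lemma 9.** There are deterministic numbers $\rho_a=\frac{1+O(\eta)}{4r}$ and $\rho_u=\frac{1+O(\eta)}r$ such that, with high probability, $\|G_i^\pm-\bar G\|\le\eta$ for all $i$ and
$$I-\frac1m\sum_i(G_i^\pm)^{-1}G=-\operatorname{diag}(\rho_a,\rho_uI)+O(d^{-2}).$$

*Proof.* The first claim follows from Lemma 6(a) at $w=\pm e_a/4$.

For the second, let $X=\gamma I+\frac1r\sum_{l=1}^sY_l$ with independent $Y_l$. Here $Y_l$ equals each $e_ke_k^T$, $k\le d'$, with probability $r/s$. It equals $qq^T/8$, for $q=e_a+\phi$ with a fresh tag $\phi$, with probability $8r/s$. Otherwise it is zero. Put $\Xi=X-\bar G$. Since $\|q\|^2=2$,
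$$\mathbb E\Xi=0,\qquad\mathbb E\Xi^2=\frac s{r^2}\big(\mathbb EY_1^2-(\mathbb EY_1)^2\big)=\frac1r\Big(\operatorname{diag}(\tfrac14,I)+O(1/d)\Big).$$

Let $\Theta(X)=X^{-1}$ if $\|\Xi\|\le\eta$, and $\Theta(X)=0$ otherwise. By Bernstein's inequality, the second case has probability smaller than every power of $d$. Also $\|\Xi\|=O(d)$ always, so this case is negligible in the expectations below. In the first case,
$$X^{-1}\bar G-I=-\bar G^{-1}\Xi+\bar G^{-1}\Xi X^{-1}\Xi,$$
and $\Xi X^{-1}\Xi$ lies between $(1\pm O(\eta))\Xi^2$ in the semidefinite order. Hence
$$\mathbb E\Theta(X)\,\bar G-I=\tfrac1r\big(\operatorname{diag}(\tfrac14,I)+O(\eta)\big).$$
The left side commutes with all signed permutations of the $u$-coordinates. It is therefore exactly of the form $\operatorname{diag}(\rho_a,\rho_uI)$.

Finally, $2s$ draws with replacement repeat a sample or a tag with probability $O(s^2/n)=O(s/m)$. So for $i\ne i'$, the pair $(G_i^+,G_{i'}^+)$ is within total variation $O(s/m)$ of two independent copies of $X$. Since $\|\Theta\|_F^2=O(d)$,
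$$\mathbb E\Big\|\frac1m\sum_i\Theta(G_i^+)-\mathbb E\Theta(X)\Big\|_F^2=O(ds/m)=O(d^{-5}).$$
The same holds for $G_i^-$. Markov's inequality and $\|G-\bar G\|\le d^{-3}$ finish the proof. ∎

### B.3 The Trajectory

Call the holder of the marker worker 1. Let $S$ be the set of $k$ for which it holds $+q_k$. With high probability it holds no $-q_k$ with $k\in S$, because the expected number of such $k$ is $O(r/m)$.

**The first step records $S$.** At $w_0$ all $z_k>\gamma$, and the marker has curvature $1+o(1)$. For $i\ne1$, the vector $H_i^{-1}e_c$ is a multiple of $e_c$. Applying the Sherman–Morrison formula to worker 1 gives
$$c_1=o(1),\qquad v_1=v_0-\frac{1+o(1)}N\,p,\qquad p=(G_1^+)^{-1}e_a.$$

We have $p_a=1+o(1)$. Let $B=I+o(1)$ be the diagonal part of the $u$-block of $G_1^+$ that comes from the squared losses and the ridge. The $u$-rows of $G_1^+p=e_a$ read
$$\Big(B+\frac1{8r}\sum_{k\in S}\phi_k\phi_k^T\Big)p_u=-\frac{p_a}{8r}\sum_{k\in S}\phi_k.$$
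By Lemma 8(b), $p_u=-\frac{p_a}{8r}\big(B^{-1}\sum_S\phi_k+O(r^{-1/2})\big)$. Lemma 8(c), applied to $B^{-1}$, now gives
$$v_1=a_1\Big(1,-\frac\zeta{6r}\Big),\qquad a_1=-\frac{3/4+o(1)}N,$$
where $\|\zeta\|=O(\sqrt r)$ and $\phi_k^T\zeta=\mathbf 1_{k\in S}+o(1)$ for every $k$.

**The next steps bring out the record.** We claim that for $1\le t\le T$,
$$
v_t=(-\rho_a)^{t-1}a_1\Big[\Big(1,-\big(\tfrac{\rho_u}{\rho_a}\big)^{t-1}\frac\zeta{6r}\Big)+o(1)\Big],\qquad c_t=o(1). \tag{7}
$$
Since $T\eta\to0$, we have $(\rho_u/\rho_a)^{t-1}=(1+o(1))4^{t-1}$. Thus (7) implies
$$
z_k(w_t)=a_t\Big(1-\tfrac43\,4^{t-T}\,\mathbf 1_{k\in S}+o(1)\Big),\qquad|a_t|\ge e^{-O(\log^2d)}\gg\gamma. \tag{8}
$$

We prove (7) by induction. For $t<T$, estimate (8) shows that all $z_k$ have the same sign and exceed $\gamma$ in size. The marker has zero curvature because $|c_t-a_t|<1/2$. So $c_t$ is multiplied by $o(1)$, and $v_t$ is multiplied by one of the two matrices in Lemma 9. A product of $j<T$ such matrices differs from $(-\operatorname{diag}(\rho_a,\rho_uI))^j$ by at most
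$$(\rho_u+O(d^{-2}))^j-\rho_u^j=O(Trd^{-2})\rho_u^j=O(Tr^2d^{-2})\rho_a^j=o(\rho_a^j).$$
This proves (7) at $t+1$.

**Worker 1 loses a direction.** Since $T$ is even, $a_T>0$. By (8), $z_k(w_T)<-\gamma$ for $k\in S$, and $z_k(w_T)>\gamma$ otherwise. Every tagged sample of worker 1 therefore has zero curvature, and $H_1(w_T)=\operatorname{diag}(1+o(1),\gamma,B)$.

The other workers keep all the curvature counted in $G_i^+$, so their Hessians are at least $I/2$. Also $g_a(w_T)=(1+o(1))a_T$. Consequently
$$|a_{T+1}|=\frac{(1+o(1))a_T}{m\gamma}\ge\gamma^{-1/2},\qquad\|(c_{T+1},u_{T+1})\|=o(1).$$
This also proves Remark 4. Each earlier step shrinks the error by a factor $o(1)$ and so passes the Armijo test, while any constant fraction of this step makes $F$ large.

**The iterates never return.** Suppose $|a|\ge\gamma^{-1/2}$ and $\|(c,u)\|\le1$. Then no tagged sample has curvature, and neither does the marker. So $H_i=\operatorname{diag}(1+o(1),\gamma,I+o(1))$ for every $i$, and
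$$g=(c,0,u)+\gamma w+\tfrac{3d}2\operatorname{sgn}(a)(e_a+\bar\phi)+O(1/N).$$
The next iterate has $|a|\ge d/\gamma$ and $\|(c,u)\|=o(1)$. The region is therefore invariant. Since $T+1\le\log d$, statement 3 follows. ∎

## C Proof of Theorem 4 (Logistic Regression)

### C.1 The Instance

For a label $y=\pm1$ we have $\log(1+e^{-2yz})=\log\cosh z-yz+\log2$. Suppose the features are $2x_j$ and the labels satisfy $\sum_jy_jx_j=0$. With ridge parameter $\gamma N/n$, logistic regression is then equivalent to minimizing $F$ with all $\ell_j=\log\cosh$. The gradient and all local Hessians differ only by the common factor $N/n$. This factor does not affect (2), (3) or the coherence. Note that $w^\star=0$.

Set
$$r=4\lceil d/\log^4d\rceil,\qquad K=N/2,\qquad\beta=d^{-50},\qquad\gamma=\beta^2/2.$$
Define $D=O(\log d)$ by $\cosh D=1/\beta$, and put
$$A=rD+\tfrac1{10},\qquad\bar\xi=\tfrac2m\sum_k\phi_k,\qquad\Lambda_0=\operatorname{diag}(1,\beta,\beta^2I),\qquad\Lambda=\operatorname{diag}(1,\beta,I).$$
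Choose $Q$, $Z$ and $Q'$, in this order, to be sufficiently large fixed powers of $d$. The starting point is $w_0=Ze_c$. The samples are as follows.

1. For each basis vector $e$, there are $Q'N$ copies of $\sqrt{(e^T\Lambda_0e-\gamma)/Q'}\,e$.
2. For each $l\le d'$ and each sign, there are $QN/2$ copies of $Q^{-1/2}e_l\pm(d/Z)e_c$.
3. For each tag there are the two samples $q_k\pm(D/Z)e_c$.
4. There are a *marker* $e_c/Z+v_*$ and a sample $(d/Z)e_c+v_\circ$, where
$$v_*=-\beta mr^2D\cosh^2(1)\,e_a,\qquad\tanh(1)v_*+\tanh(d)v_\circ=-NA\Lambda_0(e_a+\bar\xi/r).$$
The four summands $e_c/Z$, $v_*$, $(d/Z)e_c$, $v_\circ$ are also samples, as are $m-6$ zero vectors.

In classes 1 and 2, label half the copies each way. In class 3, give the two samples of a tag opposite labels, alternating the order with $k$. In class 4, label the two sums $+1$ and the four summands $-1$. Then $\sum_jy_jx_j=0$.

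Both $v_*$ and $v_\circ$ have the form $\Lambda_0\tilde v$ with $\|\tilde v\|\le d^{12}$, and have no $e_c$ component. Moreover $L\le\frac CN\sum_j\|x_j\|^3=O(1)$.

Call the holder of the marker worker 1. Let $n_{ik}\in\{0,1,2\}$ count the class 3 samples with tag $k$ held by worker $i$. By Lemma 8(a), $\sum_kn_{ik}=(1+o(1))r$.

We need two approximations. Both follow from Lemma 8(a) and the bounds $|\tanh z-z|\le|z|^3$ and $|\operatorname{sech}^2z-1|\le z^2$.

First, for $Q'$ large and $\|w\|\le Z$, class 1 and the ridge contribute $\Lambda_0+O(Z^{-2})$ to each local Hessian. They contribute $\Lambda_0w+O(Z^{-2})$ to the gradient.

Second, consider $\mathcal R=\{|a|\le2/\beta,\ \|(c,u)\|\le\sqrt d\}$. There the margins in class 2 are at most $\sqrt{d/Q}+d^{3/2}/Z$. For $Q$ and then $Z$ large, this class contributes the gradient and Hessian of $\|u\|^2/2$ up to $O(\beta^2)$. The vectors in class 4 have squared norm $O(\beta^{3/2})$. So throughout $\mathcal R$,
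$$
H_i=\Lambda+\frac1r\sum_kn_{ik}\operatorname{sech}^2(z_k)\,q_kq_k^T+O(\beta^{3/2}),\qquad
g=\Lambda w+\frac1K\sum_k\tanh(z_k)\,q_k+o(1). \tag{9}
$$

### C.2 The First Step

Write $H_i(w_0)^{-1}g(w_0)=w_0+p_i$, so that $w_1=-\frac1m\sum_ip_i$. Let $b_j=x_j^Tw_0$. With sums over classes 2–4,
$$H_i(w_0)\,p_i=\frac1N\sum_j\tanh(b_j)x_j-\frac1r\sum_{j\in J_i}b_j\operatorname{sech}^2(b_j)x_j+O(1/Z).$$
Dropping the $e_c$ components of these samples changes the system by $O(Qd^2/Z)$. This is negligible for large $Z$, because $H_i\succeq\gamma I$. In particular, the $c$-coordinate of $p_i$ is $o(1)$.

Samples with margin $\pm d$ have exponentially small curvature, and those of class 3 have curvature $\beta^2$. In the first sum, the two signs cancel within classes 2 and 3. Put
$$\xi_i=\sum_kn_{ik}\phi_k,\qquad\Phi_i=\sum_kn_{ik}\phi_k\phi_k^T.$$
Let $\xi_i'$ be the sum of the tags of worker $i$'s samples, each multiplied by the sign of its margin $b_j$. Dividing the $a$-row by $\beta$ and the $u$-rows by $\beta^2$ gives
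$$
p_i^a=-A+mrD\,\mathbf 1_{i=1},\qquad
\Big(I+\frac{\Phi_i}r\Big)p_i^u+\frac{p_i^a}r\xi_i=-\frac Ar\bar\xi-\frac Dr\xi_i'.
$$
These equations hold up to perturbations $O(\beta d^{24})$ of the matrix and the right side. The displayed matrix has a bounded inverse and $\|p_i\|\le d^{12}$, so the perturbations change $p_i$ by $O(d^{-14})$.

By Lemma 8(b), $\|\Phi_i\|\le4$, and $\xi_i$, $\xi_i'$ and $\bar\xi=\frac1m\sum_i\xi_i$ have norm $O(\sqrt r)$. Hence
$$p_i^u=-\frac{p_i^a}r\xi_i-\frac Ar\bar\xi+O\Big(\frac{|p_i^a|+A}{r^{3/2}}+\frac D{\sqrt r}\Big).$$
The terms containing $A\bar\xi$ cancel when we average over $i$. We obtain
$$w_1=\big(0,\tfrac1{10},D\xi_1\big)+o(1),\qquad\|w_1\|=o(\sqrt d).$$
Since $D\sqrt{r\log d/d}\to0$, Lemma 8(c) yields
$$
z_k(w_1)=\tfrac1{10}+Dn_{1k}+o(1)\qquad\text{for every }k. \tag{10}
$$

### C.3 Coherence and the Reshuffled Method

Average (9) over the workers and apply Lemma 8(d). On $\mathcal R$ this gives
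$$H(w)=\operatorname{diag}\Big(1,\frac1K\sum_k\operatorname{sech}^2z_k,\,I\Big)+o(1).$$
Worker 1 holds at most a fraction $2/m+o(1)\le0.2+o(1)$ of the tags. By (10), the spectrum of $H(w_1)$ therefore lies in $[0.79,1.01]$. On the ball $\|w\|\le0.3$ we have $|z_k|\le0.43$, and the spectrum lies in $[0.83,1.01]$.

Since $\|x_j\|^2\le2+o(1)$, all leverage scores at these points are at most $3/N$. The same holds at $w_0$. There $H-\gamma I\succeq(1/2-o(1))\Lambda_0$, while $\operatorname{sech}^2(b_j)\,x_j^T\Lambda_0^{-1}x_j\le1+o(1)$ for every $j$. So we may take $\mu=3n/(Nd)$, and
$$s=\mu dr/3\ge\mu d^2/\log^4d.$$
Together with $L=O(1)$, this proves statement 1.

With a fresh partition, Lemma 6 with $\delta=d^{-2}$ gives $\alpha=O(\log^5d/d)$ in (6). At $w_1$ the first term of (6) is $o(1)$. For the second term, (9) gives
$$Hw_1-g=\frac1K\sum_k\big(z_k\operatorname{sech}^2z_k-\tanh z_k\big)q_k+o(1).$$
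The coefficients have size at most $1$ on the tags of worker 1, and at most $0.001$ on the others. Lemma 8(d) then gives $\|w_2\|\le0.201/0.79+o(1)<0.3$.

Inside that ball, $\|Hw-g\|\le0.18\|w\|$. So by (6) each further step at least halves the error. A union bound over $d$ steps proves statement 2.

### C.4 The Kept Partition

Let $w\in\mathcal R$, and suppose $|z_k|\ge D-1$ for every tag held by worker $i$. Then (9) gives $H_i=\Lambda+O(\beta^{3/2})$. Since $\|g\|=O(\sqrt d)$,
$$
H_i^{-1}g=\Lambda^{-1}(g+o(1)). \tag{11}
$$
By (10), this applies to worker 1 at $w_1$. Also $0.09\le g_a(w_1)\le1+o(1)$.

Given $J_1$, at least $(0.8-o(1))N$ samples of class 3 have tags that worker 1 does not hold. They are split uniformly among the other workers. By the Chernoff bound, with high probability each of those workers receives at least $r/2$ of them. Then (9), (10) and Lemma 8(d) give $H_i(w_1)\succeq I/3$ for $i\ne1$, so their directions have norm $o(\sqrt d)$.

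It follows that $|a_2|=(1+o(1))\,g_a(w_1)/(m\beta)$, and that $w_2$ lies in
$$\mathcal T=\{w\in\mathcal R:|a|\ge\beta^{-1/2}\}.$$

At any point of $\mathcal T$, estimate (11) applies to all workers. By (9) and Lemma 8(d), the next iterate is
$$-\Lambda^{-1}\big(\operatorname{sgn}(a)\,e_a+o(1)\big),$$
which is again in $\mathcal T$. Since $\beta^{-1/2}=d^{25}$, statement 3 follows. ∎

## References

[1] S. Wang, F. Roosta-Khorasani, P. Xu, M. W. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. NeurIPS 2018. arXiv:1709.03528.

[2] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

[3] Y. Zhang, L. Xiao. Communication-efficient distributed optimization of self-concordant empirical loss. arXiv:1501.00263.

[4] F. Roosta-Khorasani, M. W. Mahoney. Sub-sampled Newton methods. *Mathematical Programming*, 2019.

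[5] M. Pilanci, M. J. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM Journal on Optimization*, 2017.

[6] X. Li, S. Wang, Z. Zhang. Do subsampled Newton methods work for high-dimensional data? arXiv:1902.04952.

[7] M. A. Erdogdu, A. Montanari. Convergence rates of sub-sampled Newton methods. NIPS 2015.

[8] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML 2020.

[9] M. Even, L. Massoulié. Concentration of non-isotropic random tensors with applications to learning and empirical risk minimization. COLT 2021.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

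[12] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT 2021.

[13] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT 2025.

[14] M. Dereziński, Z. Liao, E. Dobriban, M. W. Mahoney. Sparse sketches with small inversion bias. COLT 2021.

[15] C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

[16] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
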